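# Asymptotically exact constants in the Berry–Esseen bound for von Mises and U-statistics of order 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a statistic of order 2 in independent observations, normed so that its linear part has variance 1. Let $\varepsilon$ be the Lyapunov fraction of the linear part and $\delta$ the variance of the quadratic part. For U-statistics, Alberink and Bentkus showed that the Kolmogorov distance from $T$ to a corrected normal law is $\mathcal O(\varepsilon+\delta)$. We prove that, uniformly as $\varepsilon+\delta\to0$, this distance is at most
$$(1+o(1))\Big(\frac{\sqrt{10}+3}{6\sqrt{2\pi}}\,\varepsilon+\frac12\,\delta\Big).$$
The first constant is Esseen's. U-statistics of i.i.d. samples attain both constants simultaneously, for every limiting ratio of $\delta$ to $\varepsilon$. The integrable diagonal of a von Mises statistic adds one explicit term. We also find the asymptotically exact constants for the uncorrected normal approximation.

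*Key words and phrases:* U-statistics, von Mises statistics, Berry–Esseen bound, Esseen's constant, asymptotically exact constants.
*A.M.S. classification:* 62E20, 60F05.

## 1 Introduction and results

Let $X_1,\dots,X_n$ be independent random variables with values in arbitrary measurable spaces. They need not be identically distributed. We study statistics with Hoeffding decomposition
$$T=L+Q,\qquad L=\sum_{j}\xi_j,\qquad Q=\sum_{j<k}T_{jk}. \tag{1}$$
Here $\xi_j$ is a centered function of $X_j$, and $T_{jk}$ is a function of $(X_j,X_k)$ with $\mathbb E(T_{jk}|X_j)=\mathbb E(T_{jk}|X_k)=0$. We always assume that $\mathbb EL^2=1$. We also allow a perturbation $S=\sum_jS_j$, where $S_j$ is a centered function of $X_j$. The quantities
$$\varepsilon:=\sum_j\mathbb E|\xi_j|^3,\qquad \delta:=\mathbb EQ^2,\qquad \lambda:=\sum_j\mathbb E|S_j|$$
are assumed finite.

The main example is the U-statistic $\mathbb U=\binom n2^{-1}\sum_{j<k}H(X_j,X_k)$ of an i.i.d. sample. Let $H(x,y)=\mathbb EH+g(x)+g(y)+h(x,y)$ be the Hoeffding decomposition of the symmetric kernel, and suppose that $s^2:=\mathbb Eg^2>0$. Then $T=\sqrt n(\mathbb U-\mathbb E\mathbb U)/(2s)$ has the form (1), with
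$$\varepsilon=\frac{\mathbb E|g|^3}{s^3\sqrt n},\qquad \delta=\frac{\mathbb Eh^2}{2s^2(n-1)}. \tag{2}$$
For a von Mises statistic $\mathbb M=n^{-2}\sum_{j,k}M(X_j,X_k)$ with symmetric kernel, take $H=(1-1/n)M$ and $g_0(x)=\frac12(M(x,x)-\mathbb EM(X_1,X_1))$. Then $\sqrt n(\mathbb M-\mathbb E\mathbb M)/(2s)=T+S$, with $S_j=g_0(X_j)/(sn^{3/2})$.

Let $\Phi$ be the standard normal distribution function. Define the corrected normal law
$$G:=\Phi-\kappa\,\Phi''',\qquad \kappa:=\sum_{j<k}\mathbb E\,\xi_j\xi_kT_{jk}, \tag{3}$$
and, for $W=T$ or $W=T+S$, the distances
$$\Gamma(W):=\sup_x|\mathbb P(W\le x)-G(x)|,\qquad \Delta(W):=\sup_x|\mathbb P(W\le x)-\Phi(x)|.$$
For i.i.d. samples, Alberink and Bentkus (2001) proved that
$$\Gamma(T+S)\le C(\varepsilon+\delta+\lambda) \tag{4}$$
with an unspecified absolute constant. (Their $\kappa$, and asymptotically their $\delta$, are twice ours. The sign in (3) is the one matching the Fourier transform in their proof.)

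When $Q=S=0$, the asymptotically best coefficient of $\varepsilon$ is Esseen's constant
$$C_E:=\frac{\sqrt{10}+3}{6\sqrt{2\pi}}=0.4097\ldots$$
Since (4) is linear in $\delta$, one can ask for the corresponding constant of the quadratic part. How much error can one unit of variance of $Q$ produce? And can $L$ and $Q$ cooperate to produce more than the sum of their separate worst errors? The answers are one half and no.

**Theorem 1.** *There are absolute constants $C,c>0$ such that*
$$\Gamma(T+S)\le C_E\,\varepsilon+\tfrac12\delta+\tfrac12\lambda+C(\varepsilon+\delta+\lambda)^{1+c}. \tag{5}$$

**Theorem 2.** *Let $0\le p_n\to0$. There are U-statistics of i.i.d. samples of size $n$, with law and kernel depending on $n$, such that $\varepsilon\sqrt n$ is constant, $\delta=(1+o(1))p_n$, and*
$$\Gamma(T)=(1+o(1))\big(C_E\,\varepsilon+\tfrac12\delta\big).$$

Thus $\Gamma(T)\le A\varepsilon+B\delta+o(\varepsilon+\delta)$ holds uniformly if and only if $A\ge C_E$ and $B\ge\frac12$. In terms of kernels, Theorem 1 reads as follows.

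**Corollary 3.** *For a von Mises statistic of an i.i.d. sample, or a U-statistic with $g_0=0$, we have $\Gamma(T+S)\le\rho+C\rho^{1+c}$, where*
$$\rho=C_E\frac{\mathbb E|g|^3}{s^3\sqrt n}+\frac{\mathbb Eh^2}{4s^2(n-1)}+\frac{\mathbb E|g_0|}{2s\sqrt n}.$$

Without the correction, the error has order $\varepsilon+\sqrt\delta$.

**Corollary 4.** *For every statistic (1),*
$$\Delta(T)\le C_E\,\varepsilon+\frac{\sqrt\delta}{2\sqrt\pi}+C(\varepsilon^{1+c}+\delta). \tag{6}$$

Example 6 shows that the two leading constants in (6) are also attained simultaneously.

For sums, the constant $C_E$ goes back to Esseen (1956). It comes from his moment inequality: if a centered variable $\xi$ takes values in a translate of $d_0\mathbb Z$, then
$$|\mathbb E\xi^3|+3d_0\,\mathbb E\xi^2\le(\sqrt{10}+3)\,\mathbb E|\xi|^3. \tag{7}$$
Equality holds if $\xi$ takes two values at distance $d_0$, one of them with probability $(4-\sqrt{10})/2$. The uniform bound $\Delta(L)\le C_E\varepsilon+o(\varepsilon)$, which answers a question of Kolmogorov, is due to Chistyakov (2002, 2003). Shevtsova (2012) improved the remainder. For $Q=S=0$ these results are more precise than (5).

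For non-linear statistics, earlier work has mainly concerned the order of the bounds and the moment conditions; see van Zwet (1984), Friedrich (1989), Bentkus, Götze and Zitikis (1994) and Alberink (2000). Bentkus, Jing and Zhou (2009) extended the bound for $\Gamma(T)$ to symmetric statistics of any fixed order, with a logarithmic loss. Jing, Liu, Wang and Zhou (2026) removed that loss and showed that the order $\varepsilon+\delta$ is optimal. Their constants are unspecified. Explicit constants were given by Chen and Shao (2007), whose bound for the U-statistic above is
$$\Delta(T)\le6.1\,\varepsilon+(1+\sqrt2)\sqrt{\delta+1/(n-1)}.$$
This has no remainder term, whereas (6) lowers the two coefficients to their asymptotically best values $0.4097\ldots$ and $0.2820\ldots$. We know of no earlier determination of the best constants in (4).

The proof calls $X_j$ an outlier if $\xi_j$, $S_j$ or a certain conditional variance is not small. Truncation by this conditional variance is an idea of Alberink and Bentkus (2001). They discard the event that an outlier occurs. We have to evaluate it, because it carries the constant $\frac12$: a single outlier can cancel $L$ and create an atom at the median. An elementary inequality for the normal law (Lemma 9) shows that no outlier does worse.

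Without outliers we use characteristic functions. Small frequencies are treated by the differential equation method of Tikhomirov (1980). For large frequencies we use a resampling version of the standard device of linearizing in a small block of observations, cf. van Zwet (1984). This works up to the first frequency at which $L$ is nearly lattice. There we combine (7) with a sharp smoothing inequality, as in the approach to sums based on Prawitz (1972).

Our results have three limitations. We do not optimize the remainder, and the proof gives a very small $c$. The coefficient of $\lambda$ is not determined exactly: by Example 7, its best value in (5) lies between $1/\sqrt{2\pi}=0.398\ldots$ and $\frac12$. Finally, the coefficient $\frac12$ of $\delta$ does not extend to order 3, see Example 8.

**Notation.** We write $\varphi=\Phi'$ and $\varphi_0=\varphi(0)$. The variable $Z$ is standard normal and independent of everything else. The letters $C,c$ denote positive absolute constants, and $a\ll b$ or $a=\mathcal O(b)$ means $|a|\le Cb$. Put $T_{kj}=T_{jk}$, $T_{jj}=0$ and
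$$\sigma_j^2=\mathbb E\xi_j^2\le\varepsilon^{2/3},\qquad \alpha=\sum_j\mathbb E\xi_j^3,\qquad v_j^2=\sum_k\mathbb E(T_{jk}^2|X_j),$$
so that $\sum_j\mathbb Ev_j^2=2\delta$.

Let $\mathcal H$ be the Hilbert space of vectors $u=(u_j(X_j))_{j\le n}$ with $\langle u,w\rangle=\sum_j\mathbb Eu_jw_j$. Products of vectors are taken coordinatewise. The operator
$$(Au)_j=\sum_k\mathbb E(T_{jk}u_k|X_j)$$
is self-adjoint, has squared Hilbert–Schmidt norm $2\delta$, and satisfies $|(Au)_j|\le v_j\|u\|$. Put $\theta=A\xi$ and $b=\|\theta\|^2$. Then $\mathbb E\theta_j=0$, $|\theta_j|\le v_j$ and $\langle\theta,\xi\rangle=2\kappa$. In an orthonormal basis starting with $\xi$, the first row and column of $A$ contribute $2b-4\kappa^2$ to its squared norm. Hence
$$4\kappa^2\le b\le\delta+2\kappa^2,\qquad\text{and in particular}\qquad 2\kappa^2\le\delta. \tag{8}$$

## 2 Proof of the corollaries of Theorem 1

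Corollary 3 follows by inserting (2) and $\lambda=\mathbb E|g_0|/(s\sqrt n)$ in (5).

For Corollary 4 we may assume that $\delta\le1$. Since $\|\Phi'''\|_\infty=\varphi_0$, (8) gives
$$\Delta(T)\le\Gamma(T)+\varphi_0|\kappa|\le\Gamma(T)+\sqrt\delta/(2\sqrt\pi).$$
Now apply (5) with $S=0$. □

## 3 Examples

In the first two examples, $\xi_1,\dots,\xi_n$ are i.i.d. centered two-point variables with variance $1/n$, positive with probability $(4-\sqrt{10})/2$. If $d_0$ is their span, then $\alpha+3d_0=(\sqrt{10}+3)\varepsilon$. By the lattice expansion of Esseen (1945), uniformly over the atoms $l$ of $L$,
$$\mathbb P(L\le l)=\Phi(l)+\varphi(l)\big(\tfrac16\alpha(1-l^2)+\tfrac12d_0\big)+o(n^{-1/2}).$$
So for every sequence of atoms $l_n\to0$,
$$\mathbb P(L\le l_n)=\Phi(l_n)+C_E\,\varepsilon+o(\varepsilon). \tag{9}$$

**Example 5** (proof of Theorem 2). Write $p=p_n$. Let $X_j=(\xi_j,N_j)$, where $N_j$ is a Bernoulli variable with mean $p/n$, independent of $\xi_j$. Put
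$$Q=-\sum_{j\ne k}(N_j-p/n)\,\xi_k.$$
Then $T$ is a normed U-statistic with $\kappa=0$ and $\delta=(1+o(1))p$.

Let $p'=p(n-1)/n$. With probability $1-p+\mathcal O(p^2)$ all $N_j$ vanish, and then $T=(1+p')L$. With probability $p+\mathcal O(p^2)$ exactly one $N_j$ equals 1, and then $T=p'L+\xi_j$. Choose atoms $l_n\to0$ with $l_n/(p+n^{-1/2})\to\infty$, and let $x_n=(1+p')l_n$. Then $\Phi(x_n)=\Phi(l_n)+o(p)$, and by (9)
$$\mathbb P(T\le x_n)=(1-p)\,\mathbb P(L\le l_n)+p+o(p)=\Phi(x_n)+C_E\,\varepsilon+\tfrac12p+o(\varepsilon+p).$$
Theorem 1 supplies the matching upper bound. □

**Example 6.** Let $0<a=a_n\to0$ and $Q=2a\sum_{j<k}\xi_j\xi_k$, so that $\delta\sim2a^2$. Since the $\xi_j$ take two values, $\sum\xi_j^2=1+\alpha L$. Thus $T=P(L)$ with $P(u)=u+a(u^2-1-\alpha u)$. For large $n$ this polynomial increases on $[-1/(3a),\infty)$, and $\mathbb P(L<-1/(3a))\le9a^2$. By (9),
$$\mathbb P(T\le P(l_n))-\Phi(P(l_n))=C_E\,\varepsilon+\varphi_0a+o(\varepsilon+a).$$
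As $\varphi_0a\sim\sqrt\delta/(2\sqrt\pi)$, the bound (6) is asymptotically attained.

In the next two examples, $L$ is a sum of so many i.i.d. normal variables that $\varepsilon\le p^3$. The additional observations are independent of $L$, and $p\to0$.

**Example 7.** Let $X_0$ take the values $1,2,0$ with probabilities $p,\,p^2,\,1-p-p^2$. Let $N=\mathbb I\{X_0=1\}$. For fixed $u>0$ put
$$Q=-\frac{N-p}{1-p}\,L,\qquad S=-uN+\frac up\,\mathbb I\{X_0=2\}.$$
Then $\kappa=0$, $\delta\sim p$, $\lambda=2up$, and
$$\mathbb P(T+S\le-u)-\Phi(-u)=p\,(\Phi(u)+u\varphi(u))+\mathcal O(p^2).$$
If (5) holds with $D\lambda$ in place of $\frac12\lambda$, then $\frac12+2uD\ge\Phi(u)+u\varphi(u)$. Letting $u\to0$ gives $D\ge\varphi_0$.

**Example 8.** Let $N,N'$ be independent Bernoulli variables with mean $p$, and consider the statistic of order 3
$$W=L-\frac{(N-p)(N'-p)}{(1-p)^2}\,\big(L+\tfrac13\big).$$
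Its linear part is $L$, and $\operatorname{var}(W-L)\sim\frac{10}9p^2$. Both $\kappa$ and its third-order analogue vanish, because $N$ does not enter $L$. We have $W\le-\frac13$ exactly when $L\le-\frac13$ or $N=N'=1$. Hence, for small $p$,
$$\mathbb P(W\le-\tfrac13)-\Phi(-\tfrac13)=p^2\,\Phi(\tfrac13)>0.56\operatorname{var}(W-L).$$

## 4 Proof of Theorem 1

Put $\ell=\varepsilon+\delta+\lambda$. By (8) we have $\Gamma\le1+\sqrt\delta$, so we may assume that $\ell$ is below a small absolute constant. We call a quantity *negligible* if it is $\mathcal O(\ell^{1+c})$. We write $a\simeq a'$ if $a-a'$ is negligible, and $a\preceq a'$ if its positive part is.

We shall use the following fact three times. If $|\chi'(u)+u\chi(u)|\le D$ for $u$ between $0$ and $t$, then
$$|\chi(t)-e^{-t^2/2}\chi(0)|\le D|t|. \tag{10}$$
This follows by integrating the derivative of $e^{u^2/2}\chi(u)$.

### 4.1 An inequality for the normal law

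Define
$$K(x,y,\vartheta)=\Phi(x)-y\Phi'(x)+\big(\tfrac12y^2+\vartheta\big)\Phi''(x)-y\vartheta\,\Phi'''(x).$$

**Lemma 9.** *Let $x,y,\vartheta\in\mathbb R$ and $w\ge0$. Let $Y$ be centered, square integrable and independent of $Z$. Then*
$$\mathbb P\big((1+\vartheta)Z+y+Y\le x+w\big)\le K(x,y,\vartheta)+C_E|y|^3+\tfrac12(\vartheta^2+\mathbb EY^2)+w.$$

*Proof.* We use the numerical bounds
$$\|\Phi''\|_\infty<0.242,\qquad\|\Phi^{(4)}\|_\infty<0.551,\qquad\sup_z|2z-z^3|\varphi(z)<\tfrac13,$$
where the suprema are attained at $z^2=1$, $3-\sqrt6$ and $(5-\sqrt{17})/2$. We also use $C_E-\frac16\varphi_0>0.343$ and $C_E-\frac56\varphi_0>0.077$.

Put $d=x-y$, $r=1+\vartheta$ and $M=K(x,y,\vartheta)+C_E|y|^3+\frac12\vartheta^2$. We must show that
$$\mathbb P(rZ+Y\le d+w)\le M+\tfrac12\mathbb EY^2+w. \tag{11}$$
Differentiating in $y$ with $d$ fixed gives
$$K(x,y,\vartheta)=\Phi(d)+\vartheta\Phi''(d)+\int_0^y\Big(\tfrac12z^2\Phi'''(d+z)-\vartheta z\,\Phi^{(4)}(d+z)\Big)dz. \tag{12}$$
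The integral is at most $\frac16\varphi_0|y|^3+0.2755|\vartheta|y^2$ in absolute value. For $a_1\ge0$ and $a_2>0$ we have
$$a_1y^2-a_2|y|^3\le4a_1^3/(27a_2^2). \tag{13}$$
Taking $a_2=0.343$ gives
$$M\ge\Phi(d)+\vartheta\Phi''(d)+\tfrac12\vartheta^2-0.027|\vartheta|^3. \tag{14}$$
Next, $\partial_r^2\Phi(d/r)=r^{-2}(2z-z^3)\varphi(z)$ with $z=d/r$. By Taylor's formula at $r=1$,
$$\Phi(d/r)\le\Phi(d)+\vartheta\Phi''(d)+\tfrac13(\vartheta-\log r),\qquad r>0,\ d\in\mathbb R. \tag{15}$$
Finally, the coefficient of $\vartheta$ in $K$ is $J=\Phi''(x)-y\Phi'''(x)$, and $|J|\le0.25+0.4|y|$.

*Case 1: $|y|\ge1.8$ or $\vartheta\ge3$.* By (12), $K(x,y,0)\ge-\frac16\varphi_0|y|^3$. Hence $M\ge0.343|y|^3+\frac12\vartheta^2-|\vartheta J|$. If $|y|\ge1.8$, then $|J|\le0.54|y|$ and $M\ge0.343|y|^3-\frac12J^2\ge1$. Otherwise $|J|\le1$ and $M\ge\frac12\vartheta^2-\vartheta\ge1$. In both cases (11) is trivial.

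*Case 2: $-\frac12\le\vartheta\le3$.* The first two derivatives of $u\mapsto\Phi(u/r)$ are at most 1. So the left side of (11) is at most $\Phi(d/r)+w+\frac12\mathbb EY^2$. Now use (14), (15), the inequality $\vartheta-\log r\le\vartheta^2$, and $\frac13+3\cdot0.027<\frac12$.

*Case 3: $k:=-\vartheta\in[\frac12,1]$.* With $u=d+z$, the integrand in (12) equals
$$z^2\big(3k-\tfrac12-(k-\tfrac12)u^2\big)\varphi(u)+kzd\,(3-u^2)\varphi(u).$$
Its modulus is at most $\frac52\varphi_0z^2+3\varphi_0k|zd|$. So the modulus of the integral is at most $\frac56\varphi_0|y|^3+0.6k|d|y^2$. By (13) with $a_2=0.077$, the number $0.027$ in (14) may be replaced by $\min(5.4|d|^3,0.027)$. This minimum is at most
$$m(d):=\begin{cases}0.18|d|-0.1d^2,&|d|\le0.9,\\0.081,&|d|\ge0.9,\end{cases}$$
as one sees by treating $|d|\le0.17$ and $|d|\ge0.17$ separately. Thus $M\ge R(d)$, where
$$R(u):=\Phi(u)+ku\varphi(u)+\tfrac12k^2-k^3m(u).$$

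We have $R'\le2\varphi_0+0.18<1$. In the sense of distributions, $R''\le0.242+0.551+0.2<1$, since the corner of $-m$ at 0 is concave. Jensen's inequality for $R(u)-u^2/2$ now gives
$$\mathbb ER(d+w-Y)\le R(d)+w+\tfrac12\mathbb EY^2.$$
It therefore suffices to prove that $\mathbb P(rZ\le u)\le R(u)$ for all $u$.

For $k\le0.8$ this follows from (15). Indeed, $\frac13(-k-\log(1-k))/k^2$ increases in $k$ and is below $0.422$ at $k=0.8$, while $k\,m(u)<0.065$.

Let $k\ge0.8$, so that $r\le0.2$. For $u<0$,
$$R(u)\ge\Phi(u)+\tfrac12k^2-0.242k-0.081k^3\ge\Phi(u)\ge\mathbb P(rZ\le u).$$
For $u\ge0$, since $\frac12(1-k^2)\le\min(r,0.18)$,
$$R(u)\ge1-\min(r,0.18)+D(u),\qquad D(u):=\Phi(u)-\tfrac12+0.8u\varphi(u)-m(u).$$
On $[0.4,1]$ we have $D\ge0.155+0.117-0.081>0.18$. On $[1,\infty)$ we have $D\ge0.341-0.081$. So $R\ge1$ on both intervals.

On $[0,0.4]$ we have $D(u)\ge(1.8\varphi(0.4)-0.18)u\ge0.48u$, so $R(u)\ge1-r+0.48u$. This settles $r=0$. For $r>0$, convexity and the tangent at $1.7$ give $1-\Phi(z)\ge0.2-0.095z$ for $z\ge0$. Hence
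$$1-\Phi(u/r)\ge5r\,(1-\Phi(u/r))\ge r-0.475u\ge1-R(u).$$

*Case 4: $\vartheta<-1$ and $|y|\le1.8$.* Apply Case 3 with $-1$ in place of $\vartheta$ and a copy of $rZ+Y$ in place of $Y$. This suffices, because $\frac12\vartheta^2=\frac12(1+r^2)+|r|$ and $|K(x,y,\vartheta)-K(x,y,-1)|=|rJ|\le|r|$. □

### 4.2 Truncation of $T$

We reduce the theorem to the following bounded case, which is proved in Sections 4.3–4.5.

**Lemma 10.** *Let $\ell>0$ be sufficiently small and $\tau=\ell^{1/100}$. Suppose that a statistic (1) satisfies $\varepsilon+\delta\le2\ell$ and $|\xi_j|,v_j\le10\tau$ almost surely for all $j$. Then $\Gamma(T)\preceq C_E\varepsilon+\frac12\delta$.*

The next lemma puts the contribution of one outlier in the form required by Lemma 9.

**Lemma 11.** *Let $(\xi_k,\zeta_k)$ be independent centered pairs, with $\xi_k$ as in (1). Put*
$$\omega^2=\sum\mathbb E\zeta_k^2<\infty,\qquad\vartheta=\sum\mathbb E\xi_k\zeta_k,\qquad Y=\sum(\zeta_k-\vartheta\xi_k).$$
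*Then $\vartheta^2+\mathbb EY^2=\omega^2$. For every integrable $R$, every real $d$ and $0<\gamma\le1$,*
$$\mathbb P\Big(L+\sum\zeta_k+R\le d\Big)\le\mathbb P\big((1+\vartheta)Z+Y\le d+\gamma\big)+C\gamma^{-1}\mathbb E|R|+C\gamma^{-2}\varepsilon^{2/9}(1+\omega^2).$$

*Proof.* The identity holds because $\mathbb ELY=0$. Fix $t$ and put $\chi(u)=\mathbb Ee^{iuL+itY}$ and $U_k=u\xi_k+t(\zeta_k-\vartheta\xi_k)$. Then $\sum\mathbb E\xi_kU_k=u$ and $N:=\sum\mathbb EU_k^2\le u^2+t^2\omega^2$. With $\chi_k=\prod_{l\ne k}\mathbb Ee^{iU_l}$ we have
$$\chi'(u)=i\sum_k\chi_k\,\mathbb E\xi_ke^{iU_k}.$$
Use $|e^{iz}-1-iz|\le2|z|^{4/3}$, $|\chi_k-\chi|\le\mathbb E|U_k|$ and Hölder's inequality. This gives
$$|\chi'(u)+u\chi(u)|\le2\sum\mathbb E|\xi_k||U_k|^{4/3}+\sum\sigma_k\mathbb EU_k^2\le\varepsilon^{1/3}(2N^{2/3}+N).$$
Apply (10) at the point $(1+\vartheta)t$. The characteristic functions of $L+\sum\zeta_k$ and $(1+\vartheta)Z+Y$ then differ by $\mathcal O(\varepsilon^{1/3}(1+\omega)^3|t|(1+t^2))$.

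Fix a non-increasing $C^\infty$ function $\psi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. By Fourier inversion, the expectations of $\psi((\cdot-d)/\gamma)$ at these two variables differ by $\mathcal O(\gamma^{-3}\varepsilon^{1/3}(1+\omega)^3)$. The difference is also at most 1, so the bound may be raised to the power $2/3$. Adding $R$ costs $\mathcal O(\gamma^{-1}\mathbb E|R|)$. □

*Proof of Theorem 1, given Lemma 10.* It suffices to bound $\mathbb P(T+S\le x)-G(x)$ from above. The lower bound follows by considering $-T-S$.

Let $\tau=\ell^{1/100}$. Call $X_j$ an *outlier* if $\max(|\xi_j|,v_j,|S_j|)>\tau$. Let $I_j$ be the indicator of this event, $p_j=\mathbb EI_j$ and $p=\sum p_j$. By Markov's inequality $p\le2\ell\tau^{-3}$, and therefore
$$\sum_j\mathbb EI_j(1+\xi_j^2+v_j^2)\ll\nu:=\ell^{0.97}. \tag{16}$$
Note that $\nu\ell^{1/14}$ is negligible. By (16), the sums
$$m_1=\sum\mathbb EI_j\xi_j,\quad m_2=\sum\mathbb EI_j\xi_j^2,\quad m_3=\sum\mathbb EI_j\theta_j,\quad m_4=\sum\mathbb EI_j\xi_j\theta_j$$
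are $\mathcal O(\nu)$. Put
$$\Lambda=p\Phi-m_1\Phi'+(\tfrac12m_2+m_3)\Phi''-m_4\Phi''',\qquad\text{so that}\qquad\Lambda(x)=\sum_j\mathbb EI_jK(x,\xi_j,\theta_j).$$

We split the moments. With $S_j^-=\max(-S_j,0)$, let
$$\varepsilon_1=\sum\mathbb EI_j|\xi_j|^3,\qquad\lambda_1=\sum\mathbb EI_jS_j^-,\qquad\delta_1=\sum_{j\ne k}\mathbb EI_j(1-I_k)T_{jk}^2,$$
$$\varepsilon_0=\varepsilon-\varepsilon_1,\qquad\lambda_0=\sum\mathbb E(1-I_j)S_j^-,\qquad\delta_0=\sum_{j<k}\mathbb E(1-I_j)(1-I_k)T_{jk}^2.$$
Then $\delta_0+\delta_1\le\delta$ and $\lambda_0+\lambda_1=\lambda/2$.

Let $\Omega_0$ be the event that there is no outlier, and $\Omega_j$ the event that $X_j$ is the only one. Two or more outliers occur with negligible probability, at most $p^2$. So the theorem follows by adding the two inequalities
$$\sum_{j=1}^n\mathbb P(T+S\le x,\ \Omega_j)\preceq\Lambda(x)+C_E\varepsilon_1+\tfrac12\delta_1+\lambda_1, \tag{17}$$
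$$\mathbb P(T+S\le x,\ \Omega_0)\preceq G(x)-\Lambda(x)+C_E\varepsilon_0+\tfrac12\delta_0+\lambda_0. \tag{18}$$

*Proof of (17).* Fix $j$ and condition on $X_j$. The variables
$$\zeta_k=(1-I_k)T_{jk}+\mathbb E(I_kT_{jk}|X_j)$$
are independent and centered, and $\zeta_j=0$. Let $\bar L$ be $L$ with $\xi_j$ replaced by an independent copy $\bar\xi_j$. On $\Omega_j$,
$$T+S=\xi_j+S_j+\bar L+\sum_k\zeta_k+R_j,$$
where
$$R_j=\sum_{k<l;\ k,l\ne j}T_{kl}+(S-S_j)-\bar\xi_j-(AI)_j.$$
Here
$$\mathbb E(|R_j|\,|X_j)\le\sqrt\delta+\lambda+\varepsilon^{1/3}+v_j\sqrt p\ll\ell^{1/3}(1+v_j).$$
The parameters of Lemma 11 satisfy
$$\omega_j^2\le\sum_k\mathbb E\big((1-I_k)T_{jk}^2|X_j\big)\le v_j^2,\qquad|\vartheta_j-\theta_j|=|(A(I\xi))_j|\ll v_j\sqrt\nu.$$
Apply Lemma 11 with $\gamma=\ell^{1/14}$, and then Lemma 9 with $y=\xi_j$ and $w=S_j^-+\gamma$. Replacing $\vartheta_j$ by $\theta_j$ in $K$ costs $\mathcal O((1+|\xi_j|)v_j\sqrt\nu)$. We obtain
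$$\mathbb P(T+S\le x,\ \Omega_j|X_j)\le I_j\Big(K(x,\xi_j,\theta_j)+C_E|\xi_j|^3+\tfrac12\omega_j^2+S_j^-+C\gamma(1+\xi_j^2+v_j^2)\Big).$$
Take expectations, sum over $j$, and use (16) and $\sum\mathbb EI_j\omega_j^2\le\delta_1$.

*Proof of (18).* Under $\mathbb P'=\mathbb P(\cdot|\Omega_0)$ the observations are still independent. The new law of $X_j$ has density $1-e_j\le2$, where $e_j=(I_j-p_j)/(1-p_j)$. By (16), $\|e\|^2+\|e\xi\|^2\ll\nu$. Put $u=Ae$. Then $\|u\|^2\ll\delta\nu$, and $|u_j|\le\tau$ on $\Omega_0$.

Since $\sum_k\mathbb E'(T_{jk}|X_j)=-u_j$, the Hoeffding decomposition under $\mathbb P'$ is
$$T+S=\mu+\sum_j\xi_j'+\sum_{j<k}T'_{jk},$$
with
$$\mu=-\langle e,\xi\rangle+\sum\mathbb E'S_j+\tfrac12\langle Ae,e\rangle,$$
$$\xi_j'=\xi_j+r_j,\qquad r_j=S_j-u_j-c_j,\qquad c_j=\mathbb E'(\xi_j+S_j-u_j),$$
$$T'_{jk}=T_{jk}-\mathbb E'(T_{jk}|X_j)-\mathbb E'(T_{jk}|X_k)+\mathbb E'T_{jk}.$$
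We estimate its characteristics, which we mark with primes.

First, $\langle e,\xi\rangle\simeq m_1$ and $\langle Ae,e\rangle\ll\nu\sqrt\delta$. Thus
$$|\mu|\ll\nu,\qquad-\mu\preceq m_1+\lambda_0. \tag{19}$$

Next, $\sum(\mathbb E'\xi_j)^2\ll p\|I\xi\|^2\ll\nu^2$ and $\sum\mathbb E'S_j^2\le2\tau\lambda$. Hence
$$\sum c_j^2+\sum\mathbb E'r_j^2\ll\tau\ell. \tag{20}$$
On $\Omega_0$ we have $|r_j|\le5\tau$ and $|\xi'_j|\le6\tau$. Minkowski's inequality and (20) give $\varepsilon'\preceq\varepsilon_0$. Since $T'_{jk}$ is an orthogonal projection of $T_{jk}$, we have $\delta'\le\delta_0/(1-p)^2\preceq\delta_0$. Also, on $\Omega_0$,
$$v_j'^2\le2\sum_k\mathbb E'(T_{jk}^2|X_j)+2\sum_k\mathbb E'T_{jk}^2\le4v_j^2+8\delta\le12\tau^2.$$

Consider $s'^2=\sum\mathbb E'\xi_j'^2$. We have $\sum\mathbb E'\xi_j^2=1-m_2+\mathcal O(p\varepsilon^{2/3})$ and
$$\sum\mathbb E'\xi_ju_j=\langle\theta,e\rangle-\langle e\xi,u\rangle\simeq m_3.$$
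The sums $\sum\mathbb E'\xi_jS_j\ll\tau\lambda$, $\sum c_j\mathbb E'\xi_j$ and $\sum\mathbb E'r_j^2$ are negligible. Therefore
$$s'^2\simeq1-m_2-2m_3. \tag{21}$$

Finally, $\kappa'=\sum_{j<k}\mathbb E'\xi_j'\xi_k'T_{jk}=\frac12\langle Az,z\rangle$, where $z=(1-e)\xi'=\xi-e\xi+(1-e)r$. By (20),
$$\kappa'=\kappa-\langle\theta,e\xi\rangle+\mathcal O\big(\sqrt\delta\,(\sqrt{\tau\ell}+\nu)\big)\simeq\kappa-m_4. \tag{22}$$

Lemma 10 now applies to $(T+S-\mu)/s'$ under $\mathbb P'$. Since $|s'-1|\ll\nu$, the division changes $\varepsilon',\delta',\kappa'$ by negligible amounts. A Taylor expansion, uniform in $x$, gives
$$\mathbb P'(T+S\le x)\preceq\Phi(x)-\mu\Phi'(x)+\tfrac12(s'^2-1)\Phi''(x)-\kappa'\Phi'''(x)+C_E\varepsilon_0+\tfrac12\delta_0.$$
The right side is $\Phi(x)+\mathcal O(\sqrt\ell)$. Multiplying by $\mathbb P(\Omega_0)=1-p+\mathcal O(p^2)$ therefore subtracts $p\Phi(x)$, up to a negligible error. Inserting (19), (21) and (22) proves (18). □

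### 4.3 Expansion of the characteristic function on $[0,t_1]$

From now on we work under the assumptions of Lemma 10. Put
$$t_1=\tau^{-1/20},\qquad f(t)=\mathbb Ee^{itT},\qquad f_j(t)=\mathbb Ee^{it\xi_j}.$$
We compare the law of $T$ with
$$\Psi(x)=\mathbb E\Phi(x-Q)-\big(\kappa+\tfrac16\alpha\big)\Phi'''(x)+\tfrac12b\,\Phi^{(4)}(x)+\tfrac12\kappa^2\Phi^{(6)}(x),$$
whose Fourier–Stieltjes transform is
$$\hat\Psi(t)=e^{-t^2/2}\Big(\mathbb Ee^{itQ}+\big(\kappa+\tfrac16\alpha\big)(it)^3+\tfrac12bt^4-\tfrac12\kappa^2t^6\Big).$$

**Lemma 12.** *For $0\le t\le t_1$ we have $|f(t)-\hat\Psi(t)|\ll\tau^{1/2}\ell\,t(1+t)^8$.*

*Proof.* We begin with an integration by parts formula. Let $\mathbb E_j$ denote integration over $X_j$. For a statistic $U$ put
$$U_j=\mathbb E_jU,\qquad D_j=U-U_j,\qquad\partial U=\sum_j\mathbb E_j(\xi_jU),\qquad N=\|U\|_2^2+\sum_j\|D_j\|_2^2.$$
Suppose that $\psi(z)=z^2$ and $U$ is complex, or that $U$ is real and $\psi:\mathbb R\to\mathbb C$ satisfies $\psi(0)=\psi'(0)=0$ and $|\psi''|\le2$. We claim that
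$$\mathbb EL\psi(U)e^{iuL}=iu\,\mathbb E\psi(U)e^{iuL}+\mathbb E\psi'(U)(\partial U)e^{iuL}+\mathcal O(\tau N(1+u^2)). \tag{23}$$

In $\mathbb E\xi_j\psi(U)e^{iuL}$ insert $\psi(U)=\psi(U_j)+\psi'(U_j)D_j+\mathcal O(|D_j|^2)$. The remainders contribute $\mathcal O(\tau N)$ in total. With $L_j=L-\xi_j$, the first term gives
$$\big(iu\sigma_j^2+\mathcal O(u^2\tau\sigma_j^2)\big)\,\mathbb E\psi(U_j)e^{iuL_j}.$$
The last expectation differs from $\mathbb E\psi(U)e^{iuL}$ by $\mathcal O(\sqrt N\|D_j\|_2+|u|\tau N)$.

In the second term, replace $L$ by $L_j$. As $\xi_j$ is independent of $U_j$, this costs $\mathcal O(|u|\tau\sigma_j\sqrt N\|D_j\|_2)$. We may then replace $\xi_jD_j$ by $\mathbb E_j(\xi_jU)$, whose $L^2$ norm is at most $\sigma_j\|D_j\|_2$. Restoring $U$ and $L$ costs $\mathcal O\big(\sigma_j\|D_j\|_2(\|D_j\|_2+|u|\tau\sqrt N)\big)$. Summing over $j$, with $\sigma_j\ll\tau$ and $\sum\sigma_j\|D_j\|_2\le\sqrt N$, proves (23).

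For $t>0$ define $\psi_t$ by
$$e^{itz}=1+itz-\tfrac12t^2z^2+t^2\psi_t(z). \tag{24}$$
We put $z=Q$, multiply by $e^{itL}$, and treat the four expectations in turn.

Summing $\log f_j(t)=-\frac12\sigma_j^2t^2+\frac16(it)^3\mathbb E\xi_j^3+\mathcal O(t^4\mathbb E\xi_j^4)$ gives
$$\mathbb Ee^{itL}=e^{-t^2/2}\big(1+\tfrac16\alpha(it)^3\big)+\mathcal O(\tau\varepsilon t^4+\varepsilon^2t^6). \tag{25}$$

With $g_j=e^{it\xi_j}-1$, degeneracy gives
$$\mathbb EQe^{itL}=\sum_{j<k}\mathbb E(T_{jk}g_jg_k)\prod_{l\ne j,k}f_l(t).$$
Each product is $e^{-t^2/2}+\mathcal O(\varepsilon^{2/3}(1+t)^3)$, and $\sum_{j<k}|\mathbb ET_{jk}g_jg_k|\le t^2\sqrt\delta$. Moreover $\|g\|\le t$ and $\|g-it\xi\|\ll t^2\sqrt{\tau\varepsilon}$. Hence
$$\mathbb EQe^{itL}=\kappa(it)^2e^{-t^2/2}+\mathcal O(\tau^{1/2}\ell(1+t)^5). \tag{26}$$

Let $\Theta=\sum\theta_j$. Then $\partial Q=\Theta$ and $\partial\Theta=2\kappa$. For $0\le u\le t$ put
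$$U=Q+i(t-u)\Theta-\kappa(t-u)^2,\qquad\chi(u)=\mathbb EU^2e^{iuL}.$$
Then $dU/du=-i\,\partial U$ and $N\ll\delta(1+t)^4$. By (23), $\chi'(u)=-u\chi(u)+\mathcal O(\tau\delta(1+t)^6)$. Computing $\chi(0)$ by orthogonality and using (10), we get
$$\mathbb EQ^2e^{itL}=e^{-t^2/2}(\delta-bt^2+\kappa^2t^4)+\mathcal O(\tau\delta(1+t)^7). \tag{27}$$

Finally, $\psi_t''(z)=1-e^{itz}$, so $|\psi_t'(z)|\ll t^{1/2}|z|^{3/2}$. Also $\mathbb E\Theta^4\le\sum\mathbb E\theta_j^4+3b^2\ll\tau^2\delta$. By Hölder's inequality, $\mathbb E|\psi_t'(Q)\Theta|\ll(t\tau)^{1/2}\delta$. Applying (23) and (10) to $\chi(u)=\mathbb E\psi_t(Q)e^{iuL}$ yields
$$\mathbb E\psi_t(Q)e^{itL}=e^{-t^2/2}\,\mathbb E\psi_t(Q)+\mathcal O(\tau^{1/2}\delta(1+t)^3). \tag{28}$$
Since $t^2\mathbb E\psi_t(Q)=\mathbb Ee^{itQ}-1+\frac12t^2\delta$, the lemma follows from (24)–(28). □

### 4.4 Estimation of the characteristic function on $[t_1,t_2]$

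Put $\eta=t_1^{-1/4}$. Let $t_2$ be the largest number in $(0,\ell^{-2}]$ such that
$$\sum_j(1-|f_j(t)|^2)\ge\eta t^2\qquad\text{for }0\le t\le t_2. \tag{29}$$
It exists because the left side is asymptotic to $t^2$ as $t\to0$.

**Lemma 13.** *For $t_1\le t\le t_2$ we have $|f(t)|\ll\tau^2\eta^{-2}\delta+\delta/t+\exp(-t^{1/4}/16)$.*

*Proof.* Let $\bar X$ be an independent copy of the sample $X$. Let $B_j$ be further independent Bernoulli variables with mean $q=t^{-3/2}$. Replace $X_j$ by $\bar X_j$ whenever $B_j=1$. The resulting statistic has the same law as $T$ and equals
$$T+\sum_jB_jD_j+R.$$
Here $D_j$ is the change in $T$ when only $X_j$ is replaced, and
$$R=\sum_{j<k}B_jB_k\big(T_{jk}(\bar X_j,\bar X_k)-T_{jk}(\bar X_j,X_k)-T_{jk}(X_j,\bar X_k)+T_{jk}(X_j,X_k)\big).$$
By orthogonality, $\mathbb ER^2=4q^2\delta$.

Up to a function of $X$, the variable $D_j$ equals $\bar\xi_j+\zeta_j$, where $\zeta_j=\sum_kT_{jk}(\bar X_j,X_k)$. Put $V=\sum_j\mathbb E(\zeta_j^2|X)$. This is the squared $\mathcal H$-norm of the sum over $k$ of the independent centered vectors $(T_{jk}(\cdot,X_k))_j$, whose norms are $v_k$. Therefore
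$$\mathbb EV^2\le\sum\mathbb Ev_k^4+3(2\delta)^2\ll\tau^2\delta,\qquad\mathbb P(V>\eta/4)\ll\tau^2\eta^{-2}\delta.$$

Condition on a sample $X$ with $V\le\eta/4$. The variables $U_j=e^{itB_jD_j}$ are then independent and have modulus 1. Their variances $a_j$ satisfy
$$a_j\ge q\operatorname{var}(e^{itD_j}|X)\ge q\big(\tfrac12(1-|f_j(t)|^2)-t^2\,\mathbb E(\zeta_j^2|X)\big).$$
By (29), $\sum a_j\ge q\eta t^2/4\ge t^{1/4}/4$.

Take the Hoeffding decomposition of $\prod U_j$ in the pairs $(B_j,\bar X_j)$. The component indexed by a set $E$ has squared norm $\prod_{j\in E}a_j\prod_{j\notin E}(1-a_j)$. Since $1\le4\cdot2^{-|E|}$ for $|E|\le2$, the components of order at most 2 have total squared norm at most
$$4\prod_j(1-a_j/2)\le4\exp(-t^{1/4}/8).$$
The variable $1+itR$ has order at most 2 in these pairs. Hence
$$\Big|\mathbb E\Big((1+itR)\prod U_j\,\Big|\,X\Big)\Big|\le2\exp(-t^{1/4}/16)\big(1+t^2\,\mathbb E(R^2|X)\big)^{1/2}.$$
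Replacing $e^{itR}$ by $1+itR$ costs at most $\frac12t^2\mathbb ER^2=2\delta/t$. Averaging over $X$ finishes the proof. □

If $t_2$ is not very large, then $L$ is close to a lattice variable, and (7) applies approximately.

**Lemma 14.** *The number $d_0=2\pi/t_2$ satisfies $|\alpha|+3d_0\preceq(\sqrt{10}+3)\varepsilon$.*

*Proof.* This is clear if $t_2=\ell^{-2}$, since $|\alpha|\le\varepsilon$. Otherwise equality holds in (29) at $t_2$.

Write $f_j(t_2)=|f_j(t_2)|e^{it_2c_j}$. Let $z_j\in[-d_0/2,d_0/2)$ be the residue of $\xi_j-c_j$ modulo $d_0$. As $1-\cos z\ge2z^2/\pi^2$ for $|z|\le\pi$,
$$2\pi^{-2}t_2^2\,\mathbb Ez_j^2\le1-|f_j(t_2)|\le1-|f_j(t_2)|^2.$$
So the variables $y_j=z_j-\mathbb Ez_j$ satisfy $\sum\mathbb Ey_j^2\le5\eta$ and $\sum\mathbb E|y_j|^3\le5\eta d_0$.

Each $\xi_j-y_j$ is centered and takes values in a translate of $d_0\mathbb Z$. Apply (7) to these variables and sum over $j$. Their variances add up to $1+\mathcal O(\sqrt\eta)$. The sums of their third moments and absolute third moments differ from $\alpha$ and $\varepsilon$ by
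$$\mathcal O\Big(\sum\mathbb E(\xi_j^2|y_j|+|y_j|^3)\Big)\ll\varepsilon^{2/3}(\eta d_0)^{1/3}+\eta d_0.$$
Thus $|\alpha|+3d_0\le(\sqrt{10}+3)\varepsilon+C\eta^{1/3}(\varepsilon+d_0)$. Since $\eta$ is small, this gives $d_0\ll\varepsilon$, and then the last term is negligible. □

### 4.5 Proof of Lemma 10

We use Beurling's majorant, see Vaaler (1985). After rescaling, it is a smooth function $\beta\ge\mathbb I_{[0,\infty)}$ with $\int(\beta-\mathbb I_{[0,\infty)})=\pi$. Its derivative is integrable and has Fourier transform vanishing outside $[-1,1]$.

Let $F$ be the distribution function of $T$. Then
$$F(x)-\Psi(x)\le\frac{\pi\|\Psi'\|_\infty}{t_2}+\int\beta(t_2(x-y))\,d(F-\Psi)(y).$$
Integrate by parts and apply Fourier inversion. The minorant $1-\beta(-\,\cdot)$ gives the corresponding lower bound. We obtain the Prawitz-type inequality
$$\|F-\Psi\|_\infty\le\tfrac12d_0\|\Psi'\|_\infty+C\int_0^{t_2}|f(t)-\hat\Psi(t)|\,\frac{dt}t.$$

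By Lemma 12, the range $t\le t_1$ contributes $\mathcal O(\tau^{1/2}\ell t_1^9)=\mathcal O(\tau^{1/20}\ell)$ to the integral. By Lemma 13 and the Gaussian decay of $\hat\Psi$, the remaining range contributes
$$\mathcal O\Big(\tau^2\eta^{-2}\ell\log(1/\ell)+\ell/t_1+\int_{t_1}^\infty e^{-t^{1/4}/16}\,\frac{dt}t\Big).$$
Both contributions are negligible. Since $\|\Psi'\|_\infty\le\varphi_0+C\sqrt\ell$ and $d_0\ll\ell$, we conclude that
$$\|F-\Psi\|_\infty\preceq\tfrac12\varphi_0d_0. \tag{30}$$

It remains to compare $\Psi$ with $G$. We have
$$\Psi-G=-\tfrac16\alpha\Phi'''+\big(\mathbb E\Phi(\cdot-Q)-\Phi\big)+(b-4\kappa^2)\,\tfrac12\Phi^{(4)}+2\kappa^2\big(\Phi^{(4)}+\tfrac14\Phi^{(6)}\big).$$
The second term is bounded by $\frac12\|\Phi''\|_\infty\delta\le0.121\delta$. By (8), the weights $b-4\kappa^2$ and $2\kappa^2$ are non-negative and add up to at most $\delta$. Moreover $\frac12\|\Phi^{(4)}\|_\infty<0.276$, and by Fourier inversion
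$$\big\|\Phi^{(4)}+\tfrac14\Phi^{(6)}\big\|_\infty\le\frac1\pi\int_0^\infty t^3\,|1-t^2/4|\,e^{-t^2/2}\,dt=\frac8{\pi e^2}<0.345.$$
Hence $\|\Psi-G\|_\infty\le\frac16\varphi_0|\alpha|+0.466\,\delta$. Together with (30) and Lemma 14, this gives
$$\Gamma(T)\preceq\tfrac16\varphi_0(|\alpha|+3d_0)+\tfrac12\delta\preceq C_E\,\varepsilon+\tfrac12\delta.$$
This proves Lemma 10, and with it Theorem 1. □
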